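# Closed-Loop Clearing of Multi-Destination Networks: The Best Local Backpressure Rule Has Delay Ratio 1.544…

Claude

*Autonomous unpublished manuscript*

## Abstract

This work concerns feedback control in Segall's model of dynamic routing. A given backlog of divisible traffic must be delivered over capacitated links, with no transit times and no further inputs. There may be any number of destinations, each with its own priority.

We give an explicit backpressure rule. Each queue has a height that is exponential in the ratio of its present length to its initial length, and each link serves a destination with the largest drop in height. Up to an arbitrarily small error, the total weighted delay in every network is at most

$$\kappa_1=\min_{\theta>0}\frac{e^\theta-1}{\theta^2}=1.5441\ldots$$

times the optimum. With one destination the factor is 1.

The constant is exact. No rule has a smaller asymptotic worst-case ratio if its heights are fixed increasing functions of the queue lengths, chosen without knowledge of distant link capacities. The same constant measures exactly how far two basic properties of single destination networks can fail when there are many destinations.

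Exact constants are obtained for every integer moment of the delay. The upper bound for total delay also holds, asymptotically in the number of packets, for a slotted packet protocol.

## Glossary of Notations

| Symbol | Meaning |
|---|---|
| $x,\ x_0$ | vector of the $n$ queue lengths, and its initial value |
| $u,\ U$ | control vector, and the set of admissible controls |
| $\alpha^j$ | priority of destination $j$ |
| $X=\alpha^Tx$ | weighted backlog |
| $J_p,\ J_p^*$ | $p$-th moment of the delay, and its optimal value |
| $M(s;b)$ | least weighted backlog reachable from state $b$ in time $s$ |
| $E_p(b)$ | cost of the curve $M(\cdot\,;b)$ |
| $H_q$ | height function of queue $q$ |
| $\theta_p,\ \kappa_p$ | best steepness and best ratio for the $p$-th moment |

# Chapter 1. Introduction

## 1.1 Basic Concepts

Segall [G2] formulated minimum delay routing as an optimal control problem. Its feedback solution was studied by Moss and Segall [G3], and requires a partition of the state space into a very large number of cones. Shats and Segall [G1] therefore turned to open-loop solutions, which serve one initial state at a time. They solved the case of one destination and unity weightings, and left networks with many destinations and priorities for further research.

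Here we return to feedback, and ask how much delay must be lost if the feedback is as simple as possible. In a *backpressure* rule every queue has a height that increases with its length, and traffic moves downhill. A link has to observe only its two ends. We find a best rule of this kind and its exact worst-case loss.

## 1.2 The Dynamic Model

The network is a finite directed graph, and link $e$ has capacity $C_e>0$. A *queue* is a pair $q=(i,j)$, where $j\ne i$ is a destination that can be reached from node $i$. Its length is $x_q=x_i^j$.

The control $u_e^j$ is the rate of traffic for $j$ on link $e=(i,k)$. It is defined when $(i,j)$ is a queue and either $k=j$ or $(k,j)$ is a queue. With $B$ the incidence matrix of queues and controls,

$$\dot x=Bu,\qquad x\ge0,\qquad u\in U=\Big\{u\ge0:\ \sum_ju_e^j\le C_e\ \text{ for all }e\Big\}.\tag{1.1}$$

A *routing* is a measurable control on $[0,\infty)$ that satisfies (1.1) with $x(0)=x_0$.

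Queue $q=(i,j)$ has the weight $\alpha_q=\alpha^j>0$. Several priority classes bound for one node may be treated as separate destinations. Weights that also depend on $i$, which [G1] permits, are excluded. Example 4.1 shows that this restriction is necessary.

For an integer $p\ge1$ the performance index is

$$J_p=\int_0^\infty p\,t^{p-1}X(t)\,dt,\qquad X=\alpha^Tx .\tag{1.2}$$

It is the weighted sum of the $p$-th powers of the delivery times. In particular, $J_1$ is the total delay of [G1].

## 1.3 Research Overview

### 1.3.1 Objective and Approach of the Research

Two properties make the single destination problem tractable.

1. One routing minimizes the backlog at all times simultaneously ([G1], Theorem 4.2; see also Hajek and Ogier [G4]).
2. No queue ever has to grow ([G1], Proposition 2.2).

Neither holds with many destinations. Approximate forms of the first property were studied by Groß et al. [G6], and [G7] surveys that subject.

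For general networks, Fleischer and Sethuraman [G5] compute an open-loop routing whose cost is arbitrarily close to the optimum. Their method solves a time-expanded program that contains all the network data. Our object is different: we want the best that can be done by local feedback with no planning.

Backpressure goes back to Tassiulas and Ephremides [A1] and to Awerbuch and Leighton [A2], whose guarantees concern throughput. Fluid analyses at critical load, such as [A3] and [A4], compare its cost with the optimum by factors that depend on the network. Proportional fairness has the network-independent factor 4 for the related problem of weighted job completion times [A5], but it solves a global convex program at each instant. We know of no earlier network-independent bound on the clearing delay of a backpressure rule. For ordinary backpressure no such bound exists (Example 2.1).

Several ingredients come from elsewhere. Exponential queue potentials are used in [A2]. Tuning an exponential function of the fraction of a budget to obtain an optimal constant is the idea of Mehta et al. [B1] for online allocation. Our lower bounds use a scale-invariant distribution of traffic, in the spirit of [B2], and a lattice with unique paths, in the spirit of [B3].

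### 1.3.2 Synopsis of the Research

**Chapter 2** states the problem, introduces a lower envelope for all backlog curves, and defines local rules.

**Chapter 3** presents the exponential rule and bounds its delay.

**Chapter 4** constructs networks that give three matching lower bounds.

**Chapter 5** discusses the results and lists some open questions.

### 1.3.3 Contributions

Let $\theta_p$ be the positive root of $\theta=(p+1)(1-e^{-\theta})$, and put

$$\kappa_p=\frac{e^{\theta_p}-1}{\theta_p}\Big(\frac p{\theta_p}\Big)^p=\frac{e^{\theta_p}}{p+1}\Big(\frac p{\theta_p}\Big)^p .\tag{1.3}$$

Thus $\theta_1=1.5936\ldots$ and $\kappa_1=1.5441\ldots$ The following results are proved for the model of Section 1.2.

(a) An explicit backpressure rule, whose heights use no information about capacities, has cost at most $\kappa_pJ_p^*$ up to an arbitrarily small error (Theorem 3.1).

(b) No local rule in the sense of Definition 2.4 has a smaller asymptotic ratio. This holds even if the nodes know the whole topology and all initial backlogs, and the links are scheduled centrally (Theorem 4.3).

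(c) The worst-case ratio between the optimal cost and the cost of the pointwise least backlog is exactly $\kappa_p$ (Theorem 4.1).

(d) The worst-case loss from keeping every queue within its initial length is exactly $\kappa_p$ (Theorem 4.2).

(e) With one destination, the rule minimizes the backlog at every instant, up to an arbitrarily small time shift (Theorem 3.2).

(f) In a fixed network holding $P$ packets, a slotted version has total delay ratio at most $\kappa_1+O(P^{-1/2}\log P)$ (Theorem 3.3).

# Chapter 2. The Optimal Control Problem and its Lower Envelope

## 2.1 Introduction

The optimal trajectory is hard to describe when there are many destinations. We shall compare our rule with a simpler curve that lies below it.

## 2.2 The Optimal Control Problem

**Problem 2.1.** Given the network, the priorities and $x_0$, find the infimum $J_p^*$ of $J_p$ over all routings.

□ Problem 2.1

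**Definition 2.1.** An instance with $x_0\neq0$ is *$N$-bounded* if it has at most $N$ queues and at most $N$ links, and its capacities, priorities and nonzero initial queue lengths lie in $[1/N,N]$.

□ Definition 2.1

## 2.3 The Envelope

**Definition 2.2.** For $b\ge0$ and $s\ge0$, let

$$M(s;b)=\min\{\alpha^T(b+Bz):\ z\in sU,\ b+Bz\ge0\},\qquad E_p(b)=\int_0^\infty p\,s^{p-1}M(s;b)\,ds .$$

□ Definition 2.2

The vector $z$ is the product of a control and its duration, as in [G1]. The function $M$ is continuous and nonincreasing in $s$. It vanishes for $s\ge\|b\|_1/C_{\min}$, since each queue can send its contents along a simple path.

For any routing, $z=\int_0^tu$ is admissible in the definition of $M(t;x_0)$. This is the averaging of [G1], Theorem 4.1. Hence

$$X(t)\ge M(t;x_0),\qquad J_p^*\ge E_p(x_0).\tag{2.1}$$

**Proposition 2.1.** Let $b=x_0+\varepsilon\mathbf 1$ with $\varepsilon>0$, and let $\delta=n\varepsilon/C_{\min}$. Then $M(s+\delta;b)\le M(s;x_0)$, and

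$$E_p(b)^{1/p}\le E_p(x_0)^{1/p}+\delta\,(\alpha^Tb)^{1/p}.\tag{2.2}$$

If the instance is $N$-bounded and $\varepsilon=N^{-8}$, then $E_p(b)\le(1+4/N)^pE_p(x_0)$.

**Proof.** The additional $\varepsilon$ in every queue can be delivered along simple paths in time $\delta$. This gives the first claim.

Let $Y\ge0$ be a random variable with $\Pr(Y>s)=M(s;x_0)/\alpha^Tb$ for $s\ge0$. Then $M(s;b)\le\alpha^Tb\,\Pr(Y+\delta>s)$ for all $s\ge0$. Minkowski's inequality for $Y+\delta$ gives (2.2).

In an $N$-bounded instance, $X(0)\ge N^{-2}$ and

$$M(s;x_0)\ge X(0)-N^3s\ge X(0)(1-N^5s).$$

Therefore $E_p(x_0)\ge X(0)N^{-5p}/(p+1)$. Also $\delta\le N^{-6}$ and $\alpha^Tb\le2X(0)$. The last claim follows from (2.2), because $(2p+2)^{1/p}\le4$.

□ Proposition 2.1

## 2.4 Local Rules

**Definition 2.3.** A *system of heights* assigns to every queue a continuous, strictly increasing function $H_q$ with $H_q(0)=0$. The *drop* for destination $j$ on link $(i,k)$ is

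$$H_i^j(x_i^j)-H_k^j(x_k^j),$$

where the second term is zero if $k=j$. A routing *follows* the heights if, at almost every time,

(a) no traffic is sent across a negative drop, and

(b) every link on which some drop is positive is used to full capacity.

□ Definition 2.3

The division of a link among destinations is otherwise free. The usual choice is to serve only destinations with the largest drop.

**Definition 2.4.** An *$\ell$-local rule* assigns a system of heights to every pair consisting of a number $N$ and an $N$-bounded instance. The functions at node $i$ may depend on $N$ and on all the data, with one exception. They may not depend on the capacity of a link whose ends are both more than $\ell$ hops from $i$, with link directions ignored.

□ Definition 2.4

**Example 2.1.** Ordinary backpressure has $H_q(x)=x$. Take links $(1,d)$ and $(1,2)$ of capacity 1, a link $(2,d)$ of capacity $1/N$, and one unit of traffic at node 1.

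Link $(1,2)$ is full until at least time $1/3$. The traffic left at node 2 then costs at least $N(1-1/N)^2/18$, whereas $J_1^*\le1/2$. The ratio is unbounded.

□ Example 2.1

# Chapter 3. Closed-Loop Routing by Exponential Heights

## 3.1 Introduction

Fix $\theta>0$ and a strictly positive vector $b\ge x_0$. The intended choice is $b=x_0+\varepsilon\mathbf 1$ with $\varepsilon$ small.

**The exponential rule.** Queue $q$ has the height

$$h_q(x)=\alpha_q\big(e^{\theta x_q/b_q}-1\big).\tag{3.1}$$

At almost every time the control attains

$$A(x)=\max_{u\in U}\big(-h(x)^TBu\big).\tag{3.2}$$

The expression in (3.2) is the sum of all rates multiplied by their drops, so the maximization separates by links. A link with a positive drop gives its whole capacity to destinations with the largest drop, and nothing is sent uphill. Our results hold for every solution of (3.2), however ties are resolved.

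## 3.2 Theoretical Background

**Lemma 3.1.** Suppose a routing satisfies Definition 2.3(a). Let $\mathcal S$ be a set of queues for one destination that receives no traffic from outside $\mathcal S$. Let the numbers $\xi_q$, $q\in\mathcal S$, be such that all $H_q(\xi_q)$ are equal. Then $\sum_{q\in\mathcal S}(x_q-\xi_q)^+$ is nonincreasing in time.

**Proof.** Almost everywhere, the derivative of the sum is the net flow into $\{q\in\mathcal S:x_q>\xi_q\}$. Any flow into this set from the rest of $\mathcal S$ would go uphill.

□ Lemma 3.1

**Lemma 3.2.** The exponential rule has a trajectory on $[0,\infty)$. Every such trajectory satisfies $0\le x(t)\le b$.

**Proof.** Define $h$ on all of $\mathbb R^n$ by (3.1). The map $x\mapsto\{Bu:u\text{ attains (3.2)}\}$ is bounded and upper semicontinuous, with nonempty compact convex values. A differential inclusion with these properties has an absolutely continuous solution on $[0,\infty)$ from every initial point ([G8], Chapter 2). A measurable control is obtained by taking the $u\in U$ of least norm with $Bu=\dot x$.

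Lemma 3.1, applied to all queues of one destination with $\xi_q=b_q$, gives $x\le b$. Here we use that these queues have equal weights. Likewise, any flow out of the set of negative queues would go uphill. So $\sum_q(-x_q)^+$ is nonincreasing, and $x\ge0$.

□ Lemma 3.2

Define the potential

$$\Phi(x)=\sum_q\alpha_qb_q\,G(x_q/b_q),\qquad G(r)=\frac{e^{\theta r}-1}{\theta}-r\ \ge0 .$$

The exponential is chosen because it satisfies two identities at once:

$$\nabla\Phi=h,\qquad h^Tb=\theta\,(\Phi+X).\tag{3.3}$$

The first gives $\dot\Phi=-A(x)$ along every trajectory of the rule. The second leads to a comparison with the envelope at an arbitrary time $s$.

**Lemma 3.3.** If $h_q(x)\le\gamma\alpha_q$ for all $q$, then for every $s\ge0$,

$$\theta\,(\Phi+X)\le s\,A(x)+\gamma\,M(s;b).\tag{3.4}$$

**Proof.** Let $z\in sU$ attain $M(s;b)$, and put $y=b+Bz\ge0$. Then

$$h^Tb=-h^TBz+h^Ty\le sA(x)+\gamma\,\alpha^Ty .$$

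Now use (3.3).

□ Lemma 3.3

## 3.3 The Delay of the Rule

**Theorem 3.1.** Every trajectory of the exponential rule empties the network in finite time, and satisfies, for every $p$,

$$J_p\le\frac{e^\theta-1}{\theta}\Big(\frac p\theta\Big)^pE_p(b).\tag{3.5}$$

In particular, on an $N$-bounded instance, the choices $\theta=\theta_p$ and $b=x_0+N^{-8}\mathbf 1$ give

$$J_p\le(1+4/N)^p\,\kappa_p\,J_p^* .\tag{3.6}$$

**Proof.** By Lemma 3.2 we may take $\gamma=e^\theta-1$ in Lemma 3.3. At time $t$, choose $s=\theta t/p$ and multiply (3.4) by $p\,t^{p-1}/\theta$. Since $A=-\dot\Phi$, we obtain

$$p\,t^{p-1}X+\frac d{dt}\big(t^p\Phi\big)\le\frac{e^\theta-1}{\theta}\;p\,t^{p-1}M(\theta t/p;\,b).$$

Integrate from 0 to $T$, discard $T^p\Phi\ge0$, and let $T\to\infty$. This proves (3.5). Inequality (3.6) then follows from (2.1) and Proposition 2.1.

It remains to prove that the network empties. Fix $s>0$ with $M(s;b)=0$. Then (3.4) gives $-\dot\Phi\ge\theta X/s$. Since $G(r)\le G(1)r^2$ on $[0,1]$,

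$$\Phi\le G(1)X^2/\min_q\alpha_qb_q .$$

Hence $\dot\Phi\le-c\sqrt\Phi$ for some $c>0$, and $\Phi$ reaches zero in finite time.

□ Theorem 3.1

An $N$-bounded instance is also $N'$-bounded for every $N'>N$. The error in (3.6) can therefore be made as small as desired.

**Conclusion 3.1.** Every instance has a routing with $x(t)\le x_0$ for all $t$ and $J_p\le\kappa_pE_p(x_0)$.

**Proof.** Take $\theta=\theta_p$ and $b=x_0+\varepsilon\mathbf 1$, and let $\varepsilon\to0$. The trajectories are uniformly Lipschitz, so a subsequence converges uniformly on bounded intervals. The limit is the trajectory of a routing, because $BU$ is compact and convex. Apply Fatou's lemma, (3.5) and (2.2).

□ Conclusion 3.1

## 3.4 Single Destination Networks

With one destination, the envelope is known to be attainable [G1], [G4]. The exponential rule attains it without any computation.

**Theorem 3.2.** If there is one destination, then for every $\theta>0$, every trajectory of the rule satisfies $X(t)\le M(t;b)$ for all $t$.

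Thus, if $x_0$ is strictly positive and $b=x_0$, the backlog is minimal at every instant. If $b=x_0+\varepsilon\mathbf 1$, then $X(t+n\varepsilon/C_{\min})\le M(t;x_0)$.

**Proof.** We may assume unity weightings. Fix $s>0$, and let $y=b+Bz$ attain $M(s;b)$. For $0\le t\le s$ put

$$\psi(t)=\sum_i\big(x_i(t)-(1-t/s)\,b_i\big)^+ .$$

For $t<s$, let $\mathcal S$ be the set of nodes with a positive term. Let $C(\mathcal S)$ be the capacity of the usable links that leave it.

Every node of $\mathcal S$ is higher than every node outside it. So the links leaving $\mathcal S$ are full, and those entering it are idle. Moreover $\sum_{\mathcal S}y_i\ge\sum_{\mathcal S}b_i-sC(\mathcal S)$. Almost everywhere, therefore,

$$\dot\psi=\frac1s\sum_{i\in\mathcal S}b_i-C(\mathcal S)\le\frac1s\sum_{i\in\mathcal S}y_i\le\frac{M(s;b)}s .$$

Since $\psi(0)=0$ and $\psi(s)=X(s)$, the first claim follows. The others follow from (2.1) and Proposition 2.1.

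□ Theorem 3.2

## 3.5 Packets and Time Slots

The bound on total delay does not rely on infinitely fast switching. Suppose the network has $m$ links, possibly parallel, each of which carries at most one packet per slot. A packet crosses at most one link per slot. There are $P$ packets initially, and the cost is $\sum_{t\ge0}X(t)$. In this section, constants in $O(\cdot)$ depend only on the network and the priorities.

Take $\theta=\theta_1$ and

$$b=x_0+\sqrt P\,\mathbf 1,\qquad \eta=m\,\theta e^{2\theta}\alpha_{\max}/\sqrt P .$$

Let $d_q$ be the number of hops from queue $q$ to its destination. The *adjusted height* of $q$ is $h_q+3\eta d_q$.

**The protocol.** In each slot, every link considers the nonempty queues at its tail that may use it, and selects one with the largest adjusted drop. It requests a packet if that drop is at least $3\eta$. Every queue grants as many requests as it can.

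**Theorem 3.3.** In a fixed network, as $P\to\infty$, the cost of the protocol is at most $\kappa_1+O(P^{-1/2}\log P)$ times that of the best packet schedule.

**Proof.** While $x\le2b$, a change of at most $m$ packets changes $h_q$ by at most $\eta$. A queue receives packets only from queues whose adjusted height exceeds its own by at least $3\eta$. By induction, for large $P$, the largest adjusted height of each destination never increases. Hence

$$h_q\le\alpha_q(e^\theta-1)+O(\eta).$$

In particular $x\le\frac32b$, so the next slot keeps $x\le2b$, as the induction requires.

Put $\Psi=\Phi+3\eta\sum_qd_qx_q$ and $D(t)=\Psi(t)-\Psi(t+1)$. Each packet moved contributes to $D(t)$ at least its adjusted drop minus $2\eta$, which is at least $\eta$. We need two consequences.

*First, $D(t)\ge\eta$ while packets remain.* A nonempty queue with least $d_q$ has an adjusted drop of at least $3\eta$ on the first link of a shortest path. So some request is made, and some request is granted.

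*Second, $D(t)\ge A(x(t))-O(\eta)$.* Adjusted and unadjusted drops differ by $O(\eta)$, and a positive unadjusted drop starts at a nonempty queue. A link that makes no request therefore contributes $O(\eta)$ to $A$. The same is true of a link whose request is refused, because the selected queue then holds fewer than $m$ packets. Every other link contributes to $D$ its term of $A$, less $O(\eta)$.

Now $\Psi-\Phi=O(\sqrt P)$ and $M=O(P)$. For $s=O(P)$, Lemma 3.3 gives

$$\theta\big(\Psi(t)+X(t)\big)\le sD(t)+(e^\theta-1)M(s;b)+O(\sqrt P).\tag{3.7}$$

Let $t_1=\lceil\|b\|_1/\theta\rceil$, so that $M(\theta t_1;b)=0$. For $t<t_1$ take $s=\theta(t+1)$. The terms in $\Psi$ telescope, and we obtain

$$\sum_{t<t_1}X(t)+t_1\Psi(t_1)\le\kappa_1E_1(b)+O(P^{3/2}).\tag{3.8}$$

For $t\ge t_1$ take $s=\theta t_1$, which gives

$$\Psi(t)+X(t)\le t_1D(t)+O(\sqrt P).\tag{3.9}$$

By (3.9), the excess of $\Psi$ over a level $O(\sqrt P)$ shrinks by a factor $1-1/t_1$ in each slot. Thus $\Psi=O(\sqrt P)$ after $O(P\log P)$ slots. Since $D\ge\eta$, the network is empty $O(P)$ slots later.

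Sum (3.9) up to that time and add (3.8). By (2.2), the total cost is at most

$$\kappa_1E_1(x_0)+O(P^{3/2}\log P).$$

Every packet schedule costs at least $\sum_tM(t;x_0)\ge E_1(x_0)$. Its cost is also $\Omega(P^2)$, since at most $m$ packets are delivered per slot.

□ Theorem 3.3

# Chapter 4. Networks in Which the Constant Is Approached

## 4.1 Introduction

We construct acyclic networks with unity weightings and $K$ classes of traffic. For each $r$ separately, the first $r$ classes can be delivered by a time proportional to $r$.

In one version of the network, all these deadlines can be met together, but only by storing traffic at intermediate nodes. In a second version, storage is almost useless. Finally, we show that a local rule cannot afford to use storage.

Throughout the chapter $p$ is fixed, and

$$\zeta=\theta_p/p,\qquad\beta=e^\zeta/\zeta,\qquad\text{so that}\qquad\kappa_p=\beta^p/(p+1).$$

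## 4.2 The Networks

For $c=1,\dots,K$ and $\tau=0,\dots,K-1$, define

$$m_c=c^{-p-1},\qquad\nu_{c\tau}=(c^p-\tau^p)^+,\qquad w_{c\tau}=m_c\nu_{c\tau},$$

$$W_\tau(r)=\sum_{c\le r}w_{c\tau},\qquad Z_\tau=\beta\max_{1\le r\le K}\frac{W_\tau(r)}r,\qquad S_K=\sum_{c=1}^Km_cc^p=\sum_{c=1}^K\frac1c .$$

Note that $0<Z_\tau\le\beta$. Class $c$ will have total backlog $m_c$. Each of its bits will cross $\nu_{c\tau}$ links in a block of links whose total capacity is $Z_\tau$. The construction enforces these routes.

**Network 4.1**, with $K$ classes and $R$ rounds.

*Layers.* Put $Q=K^p$. A layer is a triple $(i,\tau,o)$ with $1\le i\le R$, $0\le\tau<K$ and $0\le o<Q$. Order the layers by increasing round $i$, then decreasing $\tau$, then increasing $o$, and number them $1,\dots,L$. The layers with given $(i,\tau)$ form a *block of index $\tau$*.

*Types.* A type of class $c$ is a pair $k=(c,f)$ with $0\le f<Q$. It *uses* layer $(i,\tau,o)$ if $(f+o)\bmod Q<\nu_{c\tau}$.

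*Gates.* Let $\Gamma$ be the group of integer vectors modulo $L+2$, with one coordinate for each type. Write $e_k$ for its unit vectors. For every layer $\lambda$ and every $g\in\Gamma$ there is a link $(\lambda,g)$, called a gate, with its own two end nodes. Its capacity is $Z_\tau/(Q|\Gamma|)$, where $\tau$ is the index of its block.

*Commodities.* For every type $k=(c,f)$ and every $g\in\Gamma$ there is a commodity with its own source and its own destination. The source holds $m_c/(Q|\Gamma|)$ units of traffic. The *main path* of the commodity passes in order through the gates $(\lambda,g+\lambda e_k)$, where $\lambda$ runs over the layers used by $k$. The source, these gates and the destination are joined by *connectors of type $k$*, which are links of capacity $\beta$.

All other queues start empty.

□ Network 4.1

**Lemma 4.1.** Every commodity can use only its main path. A main path of class $c$ contains $\nu_{c\tau}$ gates of each block of index $\tau$, and the gates of such a block have total capacity $Z_\tau$.

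Suppose every commodity of class $c$ crosses its gates in the block at $\varphi_c$ times its initial backlog per unit time. Then the capacity constraints of the block reduce to

$$\sum_cw_{c\tau}\varphi_c\le Z_\tau .\tag{4.1}$$

**Proof.** Place the source of commodity $(k,g)$ in layer 0 at position $g$. Place its destination in layer $L+1$ at position $g+(L+1)e_k$. A connector of type $k'$ that advances $\Delta$ layers then adds $\Delta e_{k'}$ to the position.

On a path from this source to this destination, each coordinate $k'\ne k$ increases by at most $L+1$, and by 0 modulo $L+2$. So the path uses only connectors of type $k$. At most one such connector leaves any node, and the path is therefore unique. Queues that the source cannot reach carry no flow, since the network is acyclic and they start empty.

A gate carries exactly one commodity of each type that uses its layer. There are $\nu_{c\tau}$ such types in class $c$, and each type of class $c$ uses $\nu_{c\tau}$ layers of the block. The remaining claims follow by counting.

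□ Lemma 4.1

## 4.3 Theoretical Background

**Lemma 4.2.** $\displaystyle\sum_{\tau=0}^{K-1}Z_\tau\le\frac p{p+1}S_K+3\beta$.

**Proof.** Put $I(y)=y-(1-e^{-py})/p$. The function $I'-I$ is concave, vanishes at 0 and at $\zeta$, and is positive between them. Hence

$$\max_{y\ge0}e^{-y}I(y)=e^{-\zeta}I'(\zeta)=\frac{p}{(p+1)\beta}.$$

Let $\tau\ge1$. As a function of a real variable $c\ge\tau$, the quantity $w_{c\tau}$ rises from 0 to a maximum of at most $1/\tau$, and then decreases. For $r>\tau$ it follows that

$$W_\tau(r)\le\int_\tau^rw_{c\tau}\,dc+\frac1\tau=I\Big(\ln\frac r\tau\Big)+\frac1\tau .$$

Therefore $Z_\tau\le\frac p{(p+1)\tau}+\frac\beta{\tau^2}$. Sum over $\tau$, using $Z_0=\beta$ and $1+\pi^2/6<3$.

□ Lemma 4.2

**Lemma 4.3.** For every $R$, we have $E_p(x_0)\le\beta^{-p}S_K$. If $R=1$, then also $J_p^*\le\beta^{-p}S_K$.

**Proof.** Take $\varphi_c=\beta/r$ for $c\le r$, and $\varphi_c=0$ otherwise. This satisfies (4.1) in every block, and delivers classes $1,\dots,r$ by time $r/\beta$. So $M(s;x_0)\le\sum_{c>\beta s}m_c$, which gives the first claim.

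Now let $R=1$. Let $r_\tau$ be the largest maximizer in the definition of $Z_\tau$, and set

$$t_\tau(r)=\begin{cases}W_\tau(r)/Z_\tau,&0\le r\le r_\tau,\\ r/\beta,&r_\tau\le r\le K.\end{cases}$$

The two expressions agree at $r_\tau$, and $t_\tau(r)\le r/\beta$ for all $r$. We verify two facts.

*(i) $t_\tau(c)-t_\tau(c-1)\ge w_{c\tau}/Z_\tau$.*

Equality holds for $c\le r_\tau$. If $r_\tau<K$, the choice of $r_\tau$ gives $w_{r_\tau,\tau}\ge Z_\tau/\beta>w_{r_\tau+1,\tau}$. Since $w_{c\tau}$ is unimodal in $c$, it remains below $Z_\tau/\beta$ for all $c>r_\tau$.

*(ii) If $\tau<\tau'$, then $t_{\tau'}(r)\le t_\tau(r)$.*

This is clear for $r\ge r_\tau$. The ratio $w_{c\tau'}/w_{c\tau}$ is nondecreasing for $c>\tau$, and both terms vanish for $c\le\tau$. With $\varrho=W_{\tau'}(r_\tau)/W_\tau(r_\tau)$, we therefore have

$$W_{\tau'}(r)\le\varrho\,W_\tau(r)\qquad\text{for }r\le r_\tau,$$

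with equality at $r_\tau$. Dividing by $r$ shows that $r_{\tau'}\ge r_\tau$ and $Z_{\tau'}\ge\varrho Z_\tau$. Thus, for $r\le r_\tau$,

$$t_{\tau'}(r)=\frac{W_{\tau'}(r)}{Z_{\tau'}}\le\frac{W_\tau(r)}{Z_\tau}=t_\tau(r).$$

For $\tau<c$, let each commodity of class $c$ cross all its gates of block $\tau$ at a constant rate during $[t_\tau(c-1),t_\tau(c)]$. Each connector carries the commodity's flow on the gate that it feeds, and the last connector carries its flow on the last gate.

By (i), the capacities are respected. Blocks are met in decreasing order of $\tau$. By (ii), each interval begins and ends no earlier than the interval for the preceding block, so no queue becomes negative. Class $c$ is delivered by time $c/\beta$.

□ Lemma 4.3

For the lower bounds, let $Y(t)$ be the total initial backlog minus the traffic that has crossed the last gate of its main path by time $t$. Put

$$\tilde J=\int_0^Kp\,t^{p-1}Y(t)\,dt .$$

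In Network 4.1 we have $J_p\ge\tilde J$.

**Lemma 4.4.**

(a) If $R>K$, every routing satisfies
$$\tilde J\ge S_K-\frac R{R-K}\sum_\tau Z_\tau .$$

(b) Let $R=1$. Suppose that, at all times, at most $\delta$ units of each commodity have entered its main path without having crossed the last gate. Then
$$\tilde J\ge S_K-\sum_\tau Z_\tau-c_K\delta,$$
where $c_K$ depends only on $K$ and $p$.

**Proof.** Regard a commodity with initial backlog $a$ as an interval $(0,a)$ of particles. Particle $y$ crosses a link of the main path when the commodity's cumulative flow on that link first reaches $y$. Since queues are nonnegative, crossing times are nondecreasing along the path.

Let $T$, possibly infinite, be the time at which a particle crosses its last gate. Call $[\tau,\tau+1)$ *slot* $\tau$. For a particle of class $c$,

$$\min(T,K)^p\ge c^p-\nu_{c\lfloor T\rfloor},$$

where the last term is zero if $T\ge K$. Integration over all particles gives

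$$\tilde J\ge S_K-V,\qquad V=\int\nu_{c\lfloor T\rfloor}.\tag{4.2}$$

Call a crossing *charged* if a gate of index $\tau$ is crossed during slot $\tau$. By Lemma 4.1, the total amount of charged crossings is at most $R\sum_\tau Z_\tau$.

(a) Consider a particle with $T<K$. The slot of its crossings increases at most $K-1$ times along its path. So in at least $R-K$ rounds, all its crossings fall within one slot $\tau\le\lfloor T\rfloor$. Each such round contains $\nu_{c\tau}\ge\nu_{c\lfloor T\rfloor}$ charged crossings. Hence $(R-K)V\le R\sum_\tau Z_\tau$.

(b) During any slot, a commodity's flow through any of its gates is at least its flow through its last gate, minus $\delta$. Sum this inequality over its $\nu_{c\tau}$ gates of index $\tau$ during slot $\tau$. Then sum over commodities and over $\tau$. The result is $V\le\sum_\tau Z_\tau+c_K\delta$.

In both cases, apply (4.2).

□ Lemma 4.4

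## 4.4 The Three Lower Bounds

**Theorem 4.1.** The supremum of $J_p^*/E_p(x_0)$ over all instances is $\kappa_p$. It is approached by acyclic networks with unity weightings.

**Proof.** Conclusion 3.1 gives the upper bound. For the lower bound take $R=K^2$. As $K\to\infty$, Lemmas 4.2 and 4.4(a) give $J_p^*\ge(1-o(1))S_K/(p+1)$. Lemma 4.3 gives $E_p(x_0)\le\beta^{-p}S_K$.

□ Theorem 4.1

**Theorem 4.2.** Let $J_p^\circ$ be the infimum of $J_p$ over routings with $x(t)\le x_0$ for all $t$. The supremum of $J_p^\circ/J_p^*$ over all instances is $\kappa_p$. It is approached by acyclic networks with unity weightings.

**Proof.** Conclusion 3.1 and (2.1) give the upper bound. For the lower bound take $R=1$. Lemma 4.4(b) applies with $\delta=0$, so $J_p^\circ\ge S_K/(p+1)-3\beta$. Lemma 4.3 gives $J_p^*\le\beta^{-p}S_K$. Let $K\to\infty$.

□ Theorem 4.2

A local rule is free to store traffic at intermediate nodes. The next proof shows that such storage is punished on another instance, which those nodes cannot distinguish from the first.

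**Theorem 4.3.** Fix $\ell\ge0$, an $\ell$-local rule, and $\kappa'<\kappa_p$. For every sufficiently large $N$ there is an acyclic $N$-bounded instance with unity weightings on which every routing that follows the rule's heights has $J_p>\kappa'J_p^*$.

Consequently, the least asymptotic worst-case ratio of an $\ell$-local rule is exactly $\kappa_p$, and the exponential rule attains it.

**Proof.** Suppose instead that, for infinitely many $N$, every such instance has a routing that follows the heights and costs at most $\kappa'J_p^*$. Consider only these $N$. Fix $K$ so large that

$$\frac{S_K}{p+1}-3\beta>\kappa'\beta^{-p}S_K .\tag{4.3}$$

*Two instances.* Start from Network 4.1 with $R=1$. Call the sources and the ends of the gates *core nodes*. Make two changes for every commodity.

- Replace its last connector by a private *exit path* of $2\ell+3$ links.
- Add a private *bypass* of $2\ell+3$ links from its source to its destination.

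All new links have capacity $\beta$, with the following exceptions. In instance $\mathcal I_0$, the middle link of every bypass has capacity $1/N$. In instance $\mathcal I_1$, the middle link of every exit path has capacity $1/N$.

Both instances are $N$-bounded for large $N$. They differ only on links more than $\ell$ hops from the core. The rule therefore gives the core nodes the same height functions in both.

*Instance $\mathcal I_1$ forces steep heights.* Fix $\eta>0$ smaller than every commodity's initial backlog. Consider a commodity with source $v_0$ and backlog $a$, and any other core node $v$ on its main path. We claim that, for all large $N$, its height functions satisfy

$$H_v(\eta)\ge H_{v_0}(a-\eta).\tag{4.4}$$

Suppose (4.4) fails, and take any routing of $\mathcal I_1$ that follows the heights. Capacities are bounded independently of $N$. So there is a time $t_0>0$, independent of $N$, before which no queue changes by more than $\eta$.

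Until $t_0$, node $v$ is lower than $v_0$. Hence, at almost every time, some link between them has a positive drop and is full. The total flow on links between core nodes is then bounded below by a positive constant independent of $N$.

Each particle crosses at most $2L$ such links. So a positive amount of traffic, independent of $N$, has entered the main paths. It can be delivered only through a fixed number of links of capacity $1/N$, and the cost tends to infinity with $N$.

The optimal cost of $\mathcal I_1$ remains bounded, because the bypasses are available. This contradicts our supposition, and proves (4.4).

*Steep heights prevent storage in $\mathcal I_0$.* By (4.4) there are numbers $\xi_v\le\eta$ with $H_v(\xi_v)=H_{v_0}(a-\eta)$. Apply Lemma 3.1 to the core queues of the main path, with $\xi_{v_0}=a-\eta$. The sum in that lemma starts at $\eta$. The core nodes after the source therefore hold at most $(2L+1)\eta$ units of the commodity at any time.

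The proof of Lemma 4.4 involves only the flows on the main paths, so it applies to $\mathcal I_0$. Up to time $K$, the bypasses deliver $O(1/N)$ traffic. Every routing of $\mathcal I_0$ that follows the heights thus has

$$J_p\ge\frac{S_K}{p+1}-3\beta-c_K(2L+1)\eta-O(1/N).$$

On the other hand, $J_p^*\le\beta^{-p}S_K$ by Lemma 4.3. For small $\eta$ and large $N$, inequality (4.3) now contradicts our supposition.

Finally, the exponential rule is $\ell$-local for every $\ell$, so the last assertion follows from (3.6).

□ Theorem 4.3

The same kind of argument explains the restriction on priorities.

**Example 4.1.** If weights may depend on the node, every $\ell$-local rule has worst-case ratio $\Omega(\sqrt N)$ for $J_1$, even with one destination.

Let $N=k^2$. Node 1 holds one unit of traffic. It has a link of capacity 1 to the destination and a link of capacity $k$ to node 2. A path of $2\ell+3$ links leads from node 2 to the destination. Its links have capacity 1, except that the middle one has capacity either 1 or $k^{-2}$. Node 2 has weight $1/k$, and all other nodes have weight 1. The functions $H_1$ and $H_2$ are the same in the two cases.

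If $H_2(1/8)\ge H_1(3/4)$, choose capacity 1. Lemma 3.1 gives $x_2\le3/8$. Hence $X(t)\ge5/8-2t$, and the cost is $\Omega(1)$. Moving all traffic to node 2 first would cost at most $2/k$.

Otherwise choose capacity $k^{-2}$. Link $(1,2)$ is full until time $1/(8k)$, so at least $1/8$ of the traffic must cross the slow link. The cost is $\Omega(k)$, whereas using only the direct link costs $1/2$.

□ Example 4.1

# Chapter 5. Conclusions

## 5.1 Discussion

For clearing a network with destination priorities, the loss from local backpressure is a universal constant. It does not grow with the size of the network, the number of destinations, or the spread of the data. Two choices produce this constant: each queue is measured against its own initial length, and its height is exponential in that ratio.

The results also show what remains of the single destination theory of [G1]. Its two basic properties can each fail by the factor $1.5441\ldots$ in total delay, and by no more. One rule attains these bounds in general, and is optimal in the case that [G1] solved.

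The lower bound concerns the rules of Definition 2.4. It does not apply to a controller that gathers all the capacities and plans centrally, which can come arbitrarily close to the optimum [G5].

## 5.2 Suggestions for Further Work

(a) No result is proved here for networks with continuing inputs. One may ask whether a local rule can have a ratio that is independent of the load.

(b) Network 4.1 has very many destinations. The exact constants for a fixed number of destinations, beginning with two, are not determined here.

(c) Heights that depend on time or on the local history fall outside Definition 2.4. It would be useful to know how much memory or signalling is needed to beat $\kappa_1$.

(d) Theorem 3.3 concerns a fixed network and a large backlog. A bound for few packets, or for links with long transit times, would need a different analysis.

# References

### 1. General

[G1] Shats, S., and Segall, A., "Open-Loop Solutions for the Dynamic Routing Problem," Report LIDS-R-992, M.I.T., May 1980.

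[G2] Segall, A., "The Modeling of Adaptive Routing in Data-Communication Networks," *IEEE Trans. on Communications*, 25 (1977), 85–95.

[G3] Moss, F.H., and Segall, A., "An Optimal Control Approach to Dynamic Routing in Networks," *IEEE Trans. on Automatic Control*, 27 (1982), 329–339.

[G4] Hajek, B., and Ogier, R.G., "Optimal Dynamic Routing in Communication Networks with Continuous Traffic," *Networks*, 14 (1984), 457–487.

[G5] Fleischer, L., and Sethuraman, J., "Efficient Algorithms for Separated Continuous Linear Programs: The Multicommodity Flow Problem with Holding Costs and Extensions," *Mathematics of Operations Research*, 30 (2005), 916–938.

[G6] Groß, M., Kappmeier, J.-P.W., Schmidt, D.R., and Schmidt, M., "Approximating Earliest Arrival Flows in Arbitrary Networks," *Proc. European Symposium on Algorithms*, 2012.

[G7] Skutella, M., "An Introduction to Transshipments Over Time," arXiv:2312.04991.

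[G8] Aubin, J.-P., and Cellina, A., *Differential Inclusions*, Springer, 1984.

### 2. Feedback Rules

[A1] Tassiulas, L., and Ephremides, A., "Stability Properties of Constrained Queueing Systems and Scheduling Policies for Maximum Throughput in Multihop Radio Networks," *IEEE Trans. on Automatic Control*, 37 (1992), 1936–1948.

[A2] Awerbuch, B., and Leighton, T., "Improved Approximation Algorithms for the Multi-Commodity Flow Problem and Local Competitive Routing in Dynamic Networks," *Proc. ACM Symposium on Theory of Computing*, 1994.

[A3] Shah, D., and Wischik, D., "Switched Networks with Maximum Weight Policies: Fluid Approximation and Multiplicative State Space Collapse," arXiv:1004.1995.

[A4] Moallemi, C., and Shah, D., "On the Flow-Level Dynamics of a Packet-Switched Network," arXiv:1003.0929.

[A5] Jäger, S., Lindermayr, A., and Zondervan, B., "Single-Machine Guarantees on Unrelated Machines and Beyond: Proportional Fairness for Nonclairvoyant Polytope Scheduling," arXiv:2610.32545.

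### 3. Related Techniques

[B1] Mehta, A., Saberi, A., Vazirani, U., and Vazirani, V., "AdWords and Generalized Online Matching," *Journal of the ACM*, 54 (2007).

[B2] Feige, U., Lovász, L., and Tetali, P., "Approximating Min Sum Set Cover," *Algorithmica*, 40 (2004), 219–234.

[B3] Hesse, W., "Directed Graphs Requiring Large Numbers of Shortcuts," *Proc. ACM–SIAM Symposium on Discrete Algorithms*, 2003.
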